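\documentclass[11pt]{article}
\usepackage[a4paper,total={6in,9.4in}]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Sy}{\mathbb S}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\one}{\mathbf 1}
\newcommand{\C}{\mathsf C}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\title{Efficient Inference for Volatility Functionals at Data-Selected Times in Diffusion Factor Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

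\begin{document}
\maketitle

\begin{abstract}
We estimate $\int g(c_s)\mu(ds)$, where $c$ is the spot covariance matrix of a continuous price process observed without noise at $n$ equidistant times. The measure $\mu$ is supported away from the endpoints, but it may be singular and may be computed from the same observations. We assume that prices and latent factors form a smooth elliptic diffusion, with unknown coefficients, and that prices and volatility have a nondegenerate joint covariance. We use a two-sided exponential kernel with an estimated bandwidth and a leverage correction, and show that the studentized plug-in error is asymptotically standard normal \emph{conditionally on all the observations}. This holds uniformly over all rules for choosing $\mu$ that effectively charge at most $n^{1/4-\epsilon}$ windows of length $n^{-1/2}$ and have a nondegenerate standard error. A weaker sparsity condition suffices for rules with a short look-ahead. No estimator is asymptotically more concentrated, even one that knows the model. If $\nabla g$ does not vanish, the optimal rate is $n^{-1/4}$ at an arbitrarily selected time, $n^{-(1+\nu)/4+o(1)}$ for a fixed measure of correlation dimension $\nu<1$, and $n^{-3/8}$ for the observed running maximum and discrete local time of a price. For one asset, we also obtain confidence intervals for the peak volatility. Finally, the usual kernel estimators lose the rate $n^{-1/4}$ at some selected time unless there is no leverage and their kernel and bandwidth are the optimal ones.
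\end{abstract}

\section{Introduction}

Let $X$ be a $d$-dimensional continuous log-price process observed at the times $t_i=i\Delta_n$, $\Delta_n=1/n$, and let $c_t$ be its spot covariance matrix. This paper is about inference on
\begin{equation}\label{target}
\int_0^1 g(c_s)\,\mu(ds),
\end{equation}
where $g$ is smooth and the measure $\mu$ may be singular and may have been chosen after looking at the data. Examples are the volatility at the moment that looks most turbulent, a correlation at the bottom of the largest drawdown, and the average volatility at the times when a price sets a new high.

Two choices of $\mu$ are well understood.
\begin{enumerate}
\item For Lebesgue measure, \cite{JR13,JR15} showed that a bias-corrected plug-in estimator converges at the rate $n^{-1/2}$. A jackknife version is due to \cite{LLX}, and efficiency bounds were obtained by \cite{CDG} and \cite{RSW}.
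\item For a point mass at a fixed time, the rate is $n^{-1/4}$. The asymptotic variance of a kernel estimator then depends on its kernel, and the two-sided exponential kernel minimizes it \citep{FN,FL,FW}.
\end{enumerate}
\cite{FPW} asked whether the advantage of that kernel in the second problem carries over to the first. In their central limit theorem the kernel changes three bias terms, but not the variance. This leaves open what happens between the two cases, and what happens when $\mu$ depends on the data.

Dependence on the data is the main difficulty. A time that is selected because the volatility estimate is high is also selected for its estimation error. Under leverage, a time that is selected from the price path is also selected for the volatility movements around it. Martingale methods cover windows that start at a stopping time \cite[Section 13.3]{JP}, but they do not cover a rule that has already seen the window. Uniform bands \citep{FanWang,JLL} remain valid after selection, at the cost of undersmoothing and of a logarithmic widening, and they gain nothing from averaging over many selected times. For the maximum of the volatility, \cite{LTT} obtained a rate of convergence but no limit law. See \cite{AKM} for the corresponding ``winner's curse'' in other econometric settings.

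We show that the exponential kernel has a property much stronger than minimal variance. With the optimal local bandwidth and a correction for leverage, \emph{its error is asymptotically independent of the entire sample}, in the sense made precise in Theorem \ref{main}. No adjustment for selection is therefore needed. We assume that $X$ and finitely many latent factors form a smooth elliptic diffusion and that $(X,c)$ has a nondegenerate covariance. The estimator does not use the coefficients or the number of factors. Our results, for measures supported away from the endpoints, are as follows.
\begin{enumerate}
\item Let $N$ be the effective number of windows of length $n^{-1/2}$ charged by $\mu$. Provided that the standard error does not degenerate, the studentized error is asymptotically standard normal given the data, in total variation. This is uniform over \emph{all} selection rules with $N\le n^{1/4-\epsilon}$. For rules with a short look-ahead, a sparsity condition that allows $N$ up to $n^{1/2-\epsilon}$ is enough (Theorem \ref{main}).
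\item For these rules the estimator is efficient in each single model. No competitor is more concentrated, even if it is built from the true coefficients (Corollary \ref{eff}). When $\nabla g$ does not vanish, the optimal rates range over all powers between $n^{-1/4}$ and $n^{-1/2}$, the latter excluded. The rate is $n^{-3/8}$ at new highs and at level crossings (Corollary \ref{examples}).
\item For $d=1$, the conditional law of the whole volatility path on the grid is approximately Gaussian on boxes. This gives asymptotically exact confidence intervals for the peak volatility (Theorem \ref{path}).
\item For $d=1$, a kernel estimator of the usual form, with bandwidth of order $n^{-1/2}$, does not keep the rate $n^{-1/4}$ under selection. The only exception is when leverage is absent and the kernel and bandwidth are optimal at all times (Theorem \ref{unique}).
\end{enumerate}
Our model class is narrower than that of \cite{FPW}, since it has a Markov structure and no jumps. Lebesgue measure, which they treat, lies just outside our conditions.

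The proof rests on one identity. Let $L$ be the signed tail function of a kernel $K$, which also governs the biases in \cite{FPW}. For the exponential kernel, $L$ is proportional to $-K'$. We use this to write the estimation error, up to a small remainder, as the score of a perturbation that moves the latent factors and leaves every observed price fixed. Integration by parts along this perturbation treats any function of the data as a constant, however irregular it is. Stein's method then gives conditional normality.

Several ingredients have a history. Optimal exponential weights and the use of returns to exploit leverage go back to \cite{NF}, \cite{FN} and \cite{Nelson}. That posterior inference under a correct prior is unaffected by selection is a classical observation \citep{Dawid,Efron}; here the law of the volatility acts as the prior, and only a few of its local characteristics have to be estimated. The combination of integration by parts with Stein's method follows \cite{NP}, and \cite{Rosa} has used Stein's method for semiparametric posterior limits. Our treatment of transition scores follows \cite{Gobet}, and the comparison on boxes follows \cite{CCK}.

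Section \ref{setting} describes the model and the estimator and states the main results. Section \ref{applications} applies them to specific measures. The proofs are in two appendices.

\medskip\noindent\textbf{Notation:}
\begin{itemize}
\item $\Sy$ is the space of symmetric $d\times d$ matrices, with inner product $x\cdot y=\tr(xy)$. Gradients of functions on $\Sy$ are elements of $\Sy$.
\item A star denotes the adjoint, and $u\otimes v$ is the operator $x\mapsto (v\cdot x)u$.
\item $\Delta_jU=U_{t_j}-U_{t_{j-1}}$, and $\mathcal N$ is a standard normal variable independent of everything else.
\end{itemize}

\section{The Setting, Estimator, and Main Results}\label{setting}

We observe $\mathbf X=(X_{t_0},\dots,X_{t_n})$ and write $\G_n=\sigma(\mathbf X)$.

\begin{assumption}\label{A1}
There is an $\R^m$-valued process $Y$ such that $Z=(X,Y)$ starts at a fixed point, stays in an open set $O\subset\R^{d+m}$ during $[0,1]$, and solves
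\[
dZ_t=b(Z_t)\,dt+a(Z_t)^{1/2}\,dW_t .
\]
Here $W$ is a standard Brownian motion for a filtration $(\F_t)$, the functions $b$ and $a$ are $C^\infty$ on $O$, and $a$ is positive definite on $O$.
\end{assumption}

Thus $c_t=\C(Z_t)$, where $\C$ is the upper left $d\times d$ block of $a$. The joint spot covariance of $(X,c)$ is the operator on $\R^d\times\Sy$ given by
\[
\psi_t=\frac{d\langle (X,c)\rangle_t}{dt}=\begin{pmatrix}c_t&\gamma_t^*\\ \gamma_t&\tilde c_t\end{pmatrix}.
\]
The block $\gamma$ is the leverage and $\tilde c$ is the volatility of volatility.

\begin{assumption}\label{A2}
Almost surely, $\psi_t$ is positive definite for all $t\in[0,1]$.
\end{assumption}

For $d=1$, this says that the volatility has a Brownian component that is not perfectly correlated with the price. With imperfect correlation, both assumptions hold for the exponential Ornstein--Uhlenbeck model, for the Heston model under the Feller condition, and for their usual multifactor versions.

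We now define the estimator. For a positive definite $\psi$ with blocks $(c,\gamma,\tilde c)$, let $\check c=\check c(c)$ be the operator $M\mapsto 2cMc$ on $\Sy$, and put
\begin{equation}\label{params}
\beta=\gamma c^{-1},\qquad \Omega=\tilde c-\gamma c^{-1}\gamma^*,\qquad
\Lambda=\check c^{1/2}\big(\check c^{-1/2}\Omega\,\check c^{-1/2}\big)^{1/2}\check c^{-1/2}.
\end{equation}
So $\beta$ is the coefficient in the regression of $dc$ on $dX$, $\Omega$ is the residual covariance, and $\Lambda^2=\Omega\check c^{-1}$. With $Q_j=\Delta_jX\,\Delta_jX^*/\Delta_n$, let
\begin{equation}\label{est}
\hat c_i(\psi)=\Big(\sum_{j=1}^n e^{-|t_{j-1}-t_i|\Lambda/\sqrt{\Delta_n}}\Big)^{-1}
\sum_{j=1}^n e^{-|t_{j-1}-t_i|\Lambda/\sqrt{\Delta_n}}\big[Q_j+\beta(X_{t_i}-X_{t_{j-1}})\big].
\end{equation}
When $d=1$ and $\beta=0$, this is the Nadaraya--Watson estimator of \cite{FPW} with the exponential kernel and bandwidth $\sqrt{\Delta_n}/\Lambda$.

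We estimate $\psi$ from increments of local realized covariances, as in \cite{JR15}, \cite{Vetter} and \cite{WM}. Let
\[
k_n=\lfloor n^{1/2}\rfloor,\qquad h_n=2k_n\lfloor n^{1/4}\rfloor,\qquad I_n=\{h_n,\dots,n-3h_n\}.
\]
For an integer $s$, put $\bar c_s=k_n^{-1}\sum_{j=s+1}^{s+k_n}Q_j$ and $D_s=\bar c_{s+k_n}-\bar c_s$. Let $\chi_s$ be the self-adjoint operator whose three blocks are
\[
\bar c_s,\qquad \frac{D_s\otimes(X_{t_{s+2k_n}}-X_{t_s})}{k_n\Delta_n},\qquad
\frac{3}{2k_n\Delta_n}\Big(D_s\otimes D_s-\frac{2}{k_n}\check c(\bar c_s)\Big).
\]
For $i\in I_n$, define
\begin{equation}\label{pilot}
s(i)=(\lfloor i/h_n\rfloor+2)h_n,\qquad
\hat\psi_i=\frac1{\lfloor n^{1/4}\rfloor}\sum_{l=0}^{\lfloor n^{1/4}\rfloor-1}\chi_{s(i)+2lk_n}.
\end{equation}
The pilot window lies after $t_i$, which matters for part b) of Theorem \ref{main}. Finally, set
\begin{equation}\label{kappa}
\hat c_i=\hat c_i(\hat\psi_i),\qquad
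\hat\kappa_{ij}=\frac{\sqrt{\Delta_n}}2\,\Lambda\, e^{-|t_j-t_i|\Lambda/\sqrt{\Delta_n}}\,\check c\quad\text{evaluated at }\psi=\hat\psi_i .
\end{equation}
If $\hat\psi_i$ is not positive definite, these formulas are evaluated at the identity. If $\hat c_i$ is not positive definite, we set $g(\hat c_i)$ and $\nabla g(\hat c_i)$ to zero.

A \emph{selection rule} is any $\G_n$-measurable vector $w=(w_i)_{i\in I_n}$ of real weights. It has a \emph{short look-ahead} if each $w_i$ is a function of the observations up to time $t_i+\sqrt{\Delta_n}\log^2n$. Put $|w|=\sum_i|w_i|$ and $\bar w_i=w_i/|w|$. The target, which is \eqref{target} with $\mu=\sum_i\bar w_i\delta_{t_i}$, its estimator, and the squared standard error are
\[
V(w)=\sum_i\bar w_i\,g(c_{t_i}),\qquad \widehat V(w)=\sum_i\bar w_i\,g(\hat c_i),\qquad
\hat s^2(w)=\sum_{i,j}\bar w_i\bar w_j\,\nabla g(\hat c_j)\cdot\hat\kappa_{ij}\nabla g(\hat c_i).
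\]
The effective number of windows is
\begin{equation}\label{N}
N(w)=\Big[\sum_B\Big(\sum_{i\in B}|\bar w_i|\Big)^2\Big]^{-1},
\end{equation}
where $B$ runs over the \emph{short blocks} $[qk_n,(q+1)k_n)$. Let $N'(w)$ be the same quantity for the \emph{long blocks} $[qh_n,(q+1)h_n)$. For $\epsilon>0$, consider the observable events
\begin{align*}
H^a_n(w)&=\big\{|w|>0,\ \ \hat s^2(w)\ge\epsilon\sqrt{\Delta_n}/N(w),\ \ N(w)\le n^{1/4-\epsilon}\big\},\\
H^b_n(w)&=\big\{n^{-1/\epsilon}\le|w|\le n^{1/\epsilon},\ \ \hat s^2(w)\ge\epsilon\sqrt{\Delta_n}/N(w),\ \ N(w)\le n^{1/4-\epsilon}N'(w)\big\}.
\end{align*}
Let $d_n(w)$ be the total variation distance between the standard normal law and the conditional law of $(V(w)-\widehat V(w))/\hat s(w)$ given $\G_n$.

\begin{theorem}\label{main}
Let Assumptions \ref{A1} and \ref{A2} hold, let $g$ be $C^2$ on the positive definite matrices, and fix $\epsilon>0$.
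\begin{itemize}
\item[a)] $\sup_w\E[d_n(w)\one_{H^a_n(w)}]\to0$, where the supremum is over all selection rules.
\item[b)] $\sup_w\E[d_n(w)\one_{H^b_n(w)}]\to0$, where the supremum is over all selection rules with a short look-ahead.
\item[c)] Suppose that, almost surely, $\nabla g(c_t)\ne0$ for all $t$. For each $\delta>0$ there is a constant $C$ such that, for large $n$, with probability at least $1-\delta$,
\[
C^{-1}\sqrt{\Delta_n}/N(w)\le\hat s^2(w)\le C\sqrt{\Delta_n}/N(w)\quad\text{for all nonnegative }w\neq0 .
\]
\end{itemize}
\end{theorem}

Call a sequence of rules $w^n$ \emph{admissible} if $\lim_{\epsilon\downarrow0}\liminf_n\PP(H_n^a(w^n))=1$, or if the rules have a short look-ahead and the same holds for $H_n^b$.

\begin{corollary}\label{eff}
Let Assumptions \ref{A1} and \ref{A2} hold, let $g$ be $C^2$, and let $w^n$ be admissible. Then
\begin{equation}\label{clt}
\frac{\widehat V(w^n)-V(w^n)}{\hat s(w^n)}\ \stackrel{\mathcal D}{\longrightarrow}\ \mathcal N .
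\end{equation}
Moreover, for all $\G_n$-measurable estimators $\widetilde V_n$ and all $x>0$,
\begin{equation}\label{bound}
\limsup_{n\to\infty}\PP\big(|\widetilde V_n-V(w^n)|\le x\,\hat s(w^n)\big)\le\PP(|\mathcal N|\le x).
\end{equation}
\end{corollary}

\begin{remark}
There is no supremum over models in \eqref{bound}. The competitor may depend on $b$, $a$ and $Z_0$, so it may be the exact nonlinear smoother of the true model.
\end{remark}

\begin{remark}
The lower bound on $\hat s^2$ excludes a vanishing gradient and cancellation between weights of opposite signs. One always has $N\le Cn^{1/4}N'$, so the last condition in $H^b_n$ only asks that the weights leave most of a long block unused. We do not claim that the thresholds are sharp. On both events $\hat s\gg\sqrt{\Delta_n}$, which is why the bias corrections of \cite{FPW} are not needed.
\end{remark}

The peak volatility is attained at a time chosen by the latent path, so it is not of the form $V(w)$. The next result covers it. Let $d=1$, let $\hat\Omega_i,\hat\Lambda_i$ be given by \eqref{params} at $\hat\psi_i$, and let $(\mathcal N_l)_{l\in\mathbb Z}$ be independent standard normal variables, independent of $Z$. Define the simulated path
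\[
c_i^\star=\hat c_i+(\Delta_n\hat\Omega_i)^{1/2}\sum_{l\ge0}e^{-l\sqrt{\Delta_n}\hat\Lambda_i}\mathcal N_{i-l},\qquad i\in I_n .
\]

\begin{theorem}\label{path}
Let $d=1$ and let Assumptions \ref{A1} and \ref{A2} hold. Then
\[
\sup_R\big|\PP\big((c_{t_i})_{i\in I_n}\in R\mid\G_n\big)-\PP\big((c^\star_i)_{i\in I_n}\in R\mid\G_n\big)\big|\ \stackrel{\PP}{\longrightarrow}\ 0,
\]
where $R$ runs over all products of closed intervals. In particular, for $0<p<p'<1$, the interval between the conditional $p$- and $p'$-quantiles of $\max_{i\in I_n}c_i^\star$ contains $\max_{i\in I_n}c_{t_i}$ with probability tending to $p'-p$.
\end{theorem}

Our last theorem shows that resistance to selection singles out the estimator \eqref{est}.

\begin{theorem}\label{unique}
Let $d=1$ and let Assumptions \ref{A1} and \ref{A2} hold. Let $c^\dagger_i$, $i\in I_n$, be $\G_n$-measurable estimators.
\begin{itemize}
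\item[a)] The sequence $n^{1/4}(c^\dagger_{\tau_n}-c_{t_{\tau_n}})$ is tight for all $\G_n$-measurable indices $\tau_n\in I_n$ if and only if $n^{1/4}\max_{i\in I_n}|c_i^\dagger-\hat c_i|$ is tight.
\item[b)] Let $K$ have finite total variation, $\int K=1$ and $|K(u)|\le C(1+|u|)^{-5/2}$. Let $b_n/\sqrt{\Delta_n}\to\theta\in(0,\infty)$ and
\[
c_i^\dagger=\sum_{j=1}^nK\Big(\frac{t_{j-1}-t_i}{b_n}\Big)Q_j\Big/\sum_{j=1}^nK\Big(\frac{t_{j-1}-t_i}{b_n}\Big).
\]
Let $\beta_t,\Lambda_t$ be given by \eqref{params} at $\psi_t$. Let $\mathcal B$ be the event that, for some $t$, either $\beta_t\ne0$ or the functions $\theta^{-1}K(\cdot/\theta)$ and $\frac12\Lambda_te^{-\Lambda_t|\cdot|}$ differ in $L^2(\R)$. Then there are $\G_n$-measurable $\tau_n\in I_n$ such that $n^{1/4}|c^\dagger_{\tau_n}-c_{t_{\tau_n}}|\to\infty$ in probability on $\mathcal B$.
\end{itemize}
\end{theorem}

Part b) includes every kernel allowed in \cite{FPW}. If $\PP(\mathcal B)=1$, any interval of length $O_\PP(n^{-1/4})$ around $c^\dagger_{\tau_n}$ has coverage tending to zero.

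\section{Applications}\label{applications}

\subsection{Optimal rates for some measures}

\begin{corollary}\label{examples}
Let Assumptions \ref{A1} and \ref{A2} hold. Let $g$ be $C^2$ with, almost surely, $\nabla g(c_t)\neq0$ for all $t$. The following rules are admissible, so \eqref{clt} and \eqref{bound} hold for them.
\begin{itemize}
\item[a)] A unit weight at any $\G_n$-measurable index in $I_n$. Here $\hat s$ has exact order $n^{-1/4}$ in probability.
\item[b)] $w_i=\mu([t_i,t_{i+1}))$, where $\mu$ is a fixed probability measure with compact support in $(0,1)$ such that, for some $\nu\in[0,1)$,
\[
(\mu\otimes\mu)\{(s,t):|s-t|\le r\}=r^{\nu+o(1)}\qquad\text{as }r\to0.
\]
Here $\hat s=n^{-(1+\nu)/4+o_\PP(1)}$, and $V(w)$ may be replaced by $\int g(c_s)\mu(ds)$.
\item[c)] For a coordinate $X^1$ of $X$, and with $x_0=X^1_0$, either of
\[
w_i=\max_{j\le i}X^1_{t_j}-\max_{j<i}X^1_{t_j},\qquad
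w_i=2|X^1_{t_i}-x_0|\,\one\{(X^1_{t_i}-x_0)(X^1_{t_{i-1}}-x_0)<0\}.
\]
Here $\hat s$ has exact order $n^{-3/8}$ in probability.
\end{itemize}
\end{corollary}

The weights in c) are the increments of the observed running maximum and of the discrete Tanaka local time at the opening price. The target is defined with these observed weights, and not with their unobserved continuous-time limits.

\subsection{A benchmark model}

The simulations of \cite{LLX} and \cite{FPW} use $\sqrt{c_t}=\exp(-1.6+Y_t)$, where $Y$ is an Ornstein--Uhlenbeck process with diffusion coefficient $2$ and correlation $-0.75$ with the price. We report no simulations, but the constants are explicit:
\[
\beta_t=-3\sqrt{c_t},\qquad \Omega_t=7c_t^2,\qquad\Lambda_t=\sqrt{7/2}.
\]
The asymptotic variance of $\hat c$ is thus about $1.87\,c^2\sqrt{\Delta_n}$, at any selected time. At a fixed time, the variance of an uncorrected kernel estimator is $(2\theta^{-1}\int K^2+16\,\theta\int L^2)c^2\sqrt{\Delta_n}$ \citep{FW}. With the best $\theta$, the constant is about $2.83$ for the exponential kernel and $6.53$ for the forward uniform kernel. Since $\beta_t\ne0$, Theorem \ref{unique} shows that both of these estimators fail at some selected time.

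\appendix
\section{Proof of Main Results}

We first localize. Fix $\delta>0$. Choose a compact set $\mathcal K\subset O$ and compact convex sets $\mathcal P_0,\mathcal P_1,\mathcal P_2$ of positive definite operators, each in the interior of the next, such that
\[
\mathcal A=\{Z_t\in\mathcal K\text{ and }\psi_t\in\mathcal P_0\text{ for all }t\le1\}
\]
has probability at least $1-\delta$. Take a smooth cutoff $\omega$ with compact support in $O$ that equals one near $\mathcal K$, and replace $(b,a)$ by $(\omega b,\omega a+(1-\omega)I)$. Replace $g$ by a compactly supported $C^2$ function on $\Sy$ that agrees with it near $\C(\mathcal K)$. The new diffusion is uniformly elliptic, its coefficients are bounded with all their derivatives, and it coincides with the old one on $\mathcal A$. It need not satisfy Assumption \ref{A2} outside $\mathcal A$, so we work on the observable event
\[
\mathcal E_n=\{\hat\psi_i\in\mathcal P_1\text{ for all }i\in I_n\}.
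\]
The bounds \eqref{pilotrate} and \eqref{unif} below show that $\PP(\mathcal A\setminus\mathcal E_n)\to0$ and that $\one_{\mathcal E_n}\max_i|\hat c_i-c_{t_i}|\to0$ in probability. Hence, outside an event of probability at most $\delta+o(1)$ that does not depend on $w$, the event $\mathcal E_n$ holds and the data, the volatility and all statistics agree in the two models. All our assertions concern expectations of uniformly bounded functions of these variables; for the conditional ones, see \eqref{dual} and \eqref{boxdual}. It therefore suffices to prove them on $\mathcal E_n$ in the new model and then let $\delta\to0$. \emph{From now on we work in the new model.}

Integer subscripts refer to sampling times, so $c_i=c_{t_i}$ and $\F_i=\F_{t_i}$. The constant $C$ may vary. We write $U\prec a_n$, or $U=O_\prec(a_n)$, if $\|U\|_{L^p}\le C_{p,\eta}n^\eta a_n$ for all $p<\infty$ and $\eta>0$, uniformly in any indices. This relation is stable under products and under maxima over polynomially many indices. A quantity is \emph{negligible} if it is $\prec n^{-D}$ for every $D$. We put
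\[
r_n=\lfloor\sqrt n\log^2n\rfloor,\qquad i^\pm=i\pm(r_n+1),
\]
and take $n$ so large that $r_n+1\le h_n$. Then $0\le i^-$ and $i^+\le s(i)$ for $i\in I_n$.

\subsection{Preliminary Results}

Let $\alpha_j=Q_j-c_{j-1}$ and $\zeta_j=\sqrt n\,\Delta_jZ$. By It\^o's formula and the Burkholder--Davis--Gundy inequality, each of $\alpha_j$, $\zeta_j$ and $\sqrt n\,\Delta_jc$ is $\prec1$ and has conditional mean $O(n^{-1/2})$ given $\F_{j-1}$. Also $Z_j-Z_i\prec(|j-i|/n)^{1/2}$. The processes $c$ and $\psi$ are smooth functions of $Z$, and so are It\^o processes with bounded coefficients.

We will use the following bound several times. For $i^-<j\le i^+$, let $u_j$ be $\F_j$-measurable, and let $f_j$ be $\F_{i^-}$-measurable linear maps with $|f_j|\le Cn^{-1/2}$. Then
\begin{equation}\label{window}
u_j\prec a_n\ \text{ and }\ \E[u_j\mid\F_{j-1}]\prec a_nn^{-1/4}\quad\Longrightarrow\quad\sum_{j=i^-+1}^{i^+}f_ju_j\prec a_nn^{-1/4}.
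\end{equation}
Indeed, the martingale part is $\prec r_n^{1/2}n^{-1/2}a_n$ by Burkholder's inequality, and the compensator is $\prec r_nn^{-3/4}a_n$.

The next two lemmas are proved in Appendix \ref{tech}.

\begin{lemma}\label{pilotlemma}
For $i\in I_n$ and $p\ge2$,
\[
\E\big[|\hat\psi_i-\psi_{s(i)}|^p\mid\F_{s(i)}\big]\le C_pn^{-p/8},\qquad
\big|\E[\hat\psi_i-\psi_{s(i)}\mid\F_{s(i)}]\big|\le Cn^{-1/4}.
\]
\end{lemma}

Since $h_n/n\le 2n^{-1/4}$, it follows that
\begin{equation}\label{pilotrate}
\hat\psi_i-\psi_j\prec n^{-1/8}\qquad\text{for }i^-\le j\le i^+.
\end{equation}

Given $Z_{j-1}=z$, the variable $\zeta_j$ has a positive density $e^{-U_n(z,\zeta)}$, which is smooth in $(z,\zeta)$. We compare it with the $N(0,a(z))$ density. In terms of the blocks of $a$, put $\Gamma=a^{yx}\C^{-1}$ and $\Sigma=a^{yy}-a^{yx}\C^{-1}a^{xy}$. For $\zeta=(x,y)$ and $\bar y=y-\Gamma(z)x$, the negative logarithm of that Gaussian density is, up to a constant,
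\[
U(z,\zeta)=\tfrac12\big[\log\det\C(z)+x^*\C(z)^{-1}x+\log\det\Sigma(z)+\bar y^*\Sigma(z)^{-1}\bar y\big].
\]

\begin{lemma}\label{scorelemma}
Let $\zeta$ have density $e^{-U_n(z,\cdot)}$, and let $\nabla$ be the gradient in $(z,\zeta)$. Uniformly in $z$,
\[
\|\nabla U_n(z,\zeta)-\nabla U(z,\zeta)\|_{L^p}\le C_pn^{-1/2}.
\]
Moreover, $\E\,\nabla U_n(z,\zeta)=0$ and $\E[\zeta\otimes\nabla_\zeta U_n(z,\zeta)]=I$.
\end{lemma}

We now truncate the kernel. For $|l|\le r_n$, let
\[
K_l=\Big(\sum_{|r|\le r_n}e^{-|r|\Lambda/\sqrt n}\Big)^{-1}e^{-|l|\Lambda/\sqrt n},
\]
and let $K_l=0$ otherwise. Put $L_l=\sum_{r\ge l}K_r$ for $l\ge1$ and $L_l=-\sum_{r<l}K_r$ for $l\le0$. Let $\hat c^\circ_i(\psi)$ be \eqref{est} with the weights $K_{j-1-i}$. It is $\F_{i^+}$-measurable. Since $|e^{-u\Lambda}|\le Ce^{-u/C}$ on $\mathcal P_2$, the supremum over $\mathcal P_2$ of $|\hat c_i(\psi)-\hat c_i^\circ(\psi)|$ is negligible. Summation by parts gives
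\begin{equation}\label{decomp}
\hat c^\circ_i(\psi)-c_i=\sum_{j=i^-+1}^{i^+}\big[K_{j-1-i}\,\alpha_j+L_{j-i}(\Delta_jc-\beta\Delta_jX)\big].
\end{equation}
The operators $K_l$ and $n^{-1/2}L_l$, and each of their derivatives in $\psi$, are $O(n^{-1/2})$ on a neighborhood of $\mathcal P_2$. Applying \eqref{window} to each derivative of \eqref{decomp}, and then the Sobolev embedding in $\psi$, we get
\begin{equation}\label{unif}
\sup_{\psi\in\mathcal P_2}\big|\partial^k_\psi\big(\hat c_i^\circ(\psi)-c_i\big)\big|\prec n^{-1/4},\qquad k=0,1,2.
\end{equation}

Put $P=e^{-\Lambda/\sqrt n}$. Summing geometric series shows that, up to negligible terms, $K_0=(I-P)(I+P)^{-1}$ and $L_l=-P(I-P)^{-2}(K_l-K_{l-1})$. Since $P(I-P)^{-2}=n\Lambda^{-2}+O(1)$, we obtain, uniformly in $l$ and in $\psi\in\mathcal P_2$,
\begin{gather}
K_l=\frac{\Lambda}{2\sqrt n}e^{-|l|\Lambda/\sqrt n}+O(n^{-3/2}),\qquad K_l-K_{l-1}=O(n^{-1}),\label{Kapprox}\\
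L_l=-n(K_l-K_{l-1})\Lambda^{-2}+O(n^{-1}).\label{green}
\end{gather}
Relation \eqref{green} is where the exponential shape is needed.

\subsection{The estimation error as a score}

\begin{proposition}\label{key}
For $i,j\in I_n$ there are random elements $\xi_i\in\Sy$, random operators $\Theta_{ij}$ on $\Sy$, and $\F_{i^+}$-measurable linear maps $J_i\prec n^{-1/4}$ with the following properties.
\begin{itemize}
\item[(i)] Let $\Phi=\Phi(\mathbf X,(c_j)_{j\in I_n})$ be bounded, measurable in $\mathbf X$, and $C^1$ in the $c_j$ with bounded gradients $\nabla_j\Phi$. For every $M\in\Sy$,
\[
\E[\Phi\,\xi_i\cdot M]=\sum_{j\in I_n}\E[\nabla_j\Phi\cdot\Theta_{ij}M].
\]
\item[(ii)] $\one_{\mathcal E_n}\big(c_i-\hat c_i-\xi_i+J_i(\hat\psi_i-\psi_{i^+})\big)\prec n^{-1/2}$. In particular, $\one_{\mathcal E_n}(c_i-\hat c_i-\xi_i)\prec n^{-3/8}$.
\item[(iii)] $\one_{\mathcal E_n}(\Theta_{ij}-\hat\kappa_{ij})\prec n^{-5/8}$. If $|i-j|>r_n$, then $\Theta_{ij}=0$ and $\one_{\mathcal E_n}\hat\kappa_{ij}$ is negligible.
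\end{itemize}
\end{proposition}

\begin{proof}
Fix $i$, and let $\bar z=Z_{i^-}$ and $\bar\psi=\psi_{i^-}$. On $\{\bar\psi\notin\mathcal P_2\}$ we set $\xi_i$, $\Theta_{ij}$, $J_i$ and the vector field below equal to zero. By \eqref{pilotrate}, the intersection of this event with $\mathcal E_n$ has probability $O(n^{-D})$ for every $D$. All variables in (ii) and (iii) have polynomially bounded moments, so its contribution is negligible.

We thus argue on the $\F_{i^-}$-measurable event $\{\bar\psi\in\mathcal P_2\}$. Unless stated otherwise, coefficients and kernels are evaluated at $\bar z$ or $\bar\psi$. By It\^o's formula,
\begin{equation}\label{ito}
\beta=\partial_x\C+(\partial_y\C)\Gamma,\qquad \Omega=(\partial_y\C)\,\Sigma\,(\partial_y\C)^*.
\end{equation}
We identify $v\in\R^m$ with $(0,v)\in\R^{d+m}$.

\smallskip\emph{Step 1: the perturbation.} For $M\in\Sy$, let $e_0=\Sigma(\partial_y\C)^*\Omega^{-1}M$. A dot denotes the derivative at $\bar z$ in the direction $e_0$, so that $\dot\C=M$ by \eqref{ito}. Define the affine $\R^m$-valued vector field
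\[
e^M(z)=e_0+T^M(z-\bar z),\qquad T^M(x,y)=\dot\Gamma x+\tfrac12\dot\Sigma\Sigma^{-1}(y-\Gamma x).
\]
It is linear in $M$, and $\dv e^M=\frac12\tr(\Sigma^{-1}\dot\Sigma)$.

The operators $\kappa_l=K_l\check c$ are self-adjoint, by \eqref{params}. Put $M_j=\kappa_{j-i}M$, and let $v$ be the vector field on the space of paths $(z_1,\dots,z_n)$ with components $v_j=e^{M_j}(z_j)$. It moves only the latent coordinates $y_j$ with $|j-i|\le r_n$. In particular it moves neither $\mathbf X$ nor $\bar z$. Let $\pi$ be the joint density of $(Z_1,\dots,Z_n)$, and define
\[
\xi_i\cdot M=-\frac{\dv(\pi v)}{\pi}(Z_1,\dots,Z_n),\qquad \Theta_{ij}M=\partial_y\C(Z_j)\,e^{M_j}(Z_j).
\]
Then $\dv(\Phi\pi v)=\pi\big(\sum_j\nabla_j\Phi\cdot\Theta_{ij}M-\Phi\,\xi_i\cdot M\big)$, and no derivative in $\mathbf X$ occurs. Both $\Phi\pi v$ and its divergence are integrable, by Lemma \ref{scorelemma}. Hence the integral of the divergence over the moving coordinates vanishes for almost all values of the other coordinates. This proves (i).

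\smallskip\emph{Step 2: computing the score.} Up to a constant, $-\log\pi=\sum_jU_n(z_{j-1},\sqrt n(z_j-z_{j-1}))$. Therefore, with the derivatives of $U_n$ evaluated at $(Z_{j-1},\zeta_j)$,
\[
\xi_i\cdot M=\sum_{j=i^-+1}^{i^+}\big[v_{j-1}\cdot\nabla_zU_n+\sqrt n(v_j-v_{j-1})\cdot\nabla_\zeta U_n-\dv e^{M_j}\big].
\]
We have $\sqrt n(v_j-v_{j-1})=T^{M_{j-1}}\zeta_j+\sqrt n\,e^{M_j-M_{j-1}}(Z_j)$. It follows that
\begin{equation}\label{xi}
\xi_i=\sum_{j=i^-+1}^{i^+}\big[\kappa_{j-1-i}A_j+\sqrt n(\kappa_{j-i}-\kappa_{j-1-i})B_j\big],
\end{equation}
where $A_j,B_j\in\Sy$ are defined by
\begin{align*}
A_j\cdot M&=e^M(Z_{j-1})\cdot\nabla_zU_n+T^M\zeta_j\cdot\nabla_\zeta U_n-\dv e^M,\\
B_j\cdot M&=e^M(Z_j)\cdot\nabla_\zeta U_n-n^{-1/2}\dv e^M .
\end{align*}
Both have conditional mean zero given $\F_{j-1}$. This follows from the last part of Lemma \ref{scorelemma} and from $e^M(Z_j)=e^M(Z_{j-1})+n^{-1/2}T^M\zeta_j$.

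In these two expressions, replace $U_n$ by $U$, and replace $Z_{j-1}$ and $Z_j$ by $\bar z$ while keeping $\zeta_j=(x,y)$. The error is $\prec n^{-1/4}$, by Lemma \ref{scorelemma} and because $\nabla U$ is a polynomial in $\zeta$ with bounded Lipschitz coefficients. At $\bar z$, the $y$-component of $\nabla_\zeta U$ is $\Sigma^{-1}\bar y$, and
\begin{align*}
e_0\cdot\nabla_zU&=M\cdot\check c^{-1}(\C-xx^*)+\tfrac12\tr(\Sigma^{-1}\dot\Sigma)-\tfrac12\bar y^*\Sigma^{-1}\dot\Sigma\Sigma^{-1}\bar y-\bar y^*\Sigma^{-1}\dot\Gamma x,\\
T^M\zeta_j\cdot\nabla_\zeta U&=\bar y^*\Sigma^{-1}\dot\Gamma x+\tfrac12\bar y^*\Sigma^{-1}\dot\Sigma\Sigma^{-1}\bar y,\\
e_0\cdot\nabla_\zeta U&=M\cdot\Omega^{-1}(\partial_y\C)\bar y.
\end{align*}
In $A_j$, all terms containing $\dot\Sigma$ or $\dot\Gamma$ cancel; this is the purpose of $T^M$. Also $xx^*=Q_j$ and, by \eqref{ito},
\[
(\partial_y\C)\bar y=\nabla\C(\bar z)\zeta_j-\beta x=\sqrt n(\Delta_jc-\beta\Delta_jX)+O_\prec(n^{-1/4}).
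\]
Hence the two differences
\[
A_j+\check c^{-1}\alpha_j\qquad\text{and}\qquad B_j-\sqrt n\,\Omega^{-1}(\Delta_jc-\beta\Delta_jX)
\]
are $\prec n^{-1/4}$, and their conditional means are $O(n^{-1/2})$. By \eqref{Kapprox}, their coefficients in \eqref{xi} are $O(n^{-1/2})$. So \eqref{window} and $\check c\,\Omega^{-1}=\Lambda^{-2}$ give
\[
\xi_i=\sum_{j}\big[-K_{j-1-i}\alpha_j+n(K_{j-i}-K_{j-1-i})\Lambda^{-2}(\Delta_jc-\beta\Delta_jX)\big]+O_\prec(n^{-1/2}).
\]
In view of \eqref{green} and \eqref{decomp}, this says that
\begin{equation}\label{errorisscore}
\xi_i=c_i-\hat c_i^\circ(\bar\psi)+O_\prec(n^{-1/2}).
\end{equation}

\smallskip\emph{Step 3: inserting the pilot.} Let $J_i=\partial_\psi\hat c_i^\circ(\bar\psi)$, so that $J_i\prec n^{-1/4}$ by \eqref{unif}. On $\mathcal E_n$, Taylor's formula in the convex set $\mathcal P_2$, together with \eqref{pilotrate} and \eqref{unif}, yields
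\[
\hat c_i=\hat c_i^\circ(\bar\psi)+J_i(\hat\psi_i-\bar\psi)+O_\prec(n^{-1/2}).
\]
Since $\psi_{i^+}-\bar\psi\prec n^{-1/4}$, property (ii) follows from \eqref{errorisscore}. Finally, for $|j-i|\le r_n$ we have $Z_j-\bar z\prec n^{-1/4}$ and $|\kappa_{j-i}|\le Cn^{-1/2}$, so $\Theta_{ij}=\kappa_{j-i}+O_\prec(n^{-3/4})$. By \eqref{Kapprox} and \eqref{pilotrate}, $\kappa_{j-i}=\hat\kappa_{ij}+O_\prec(n^{-5/8})$ on $\mathcal E_n$. For $|j-i|>r_n$ we have $M_j=0$, and $|\hat\kappa_{ij}|\le Ce^{-(\log n)^2/C}$ on $\mathcal E_n$. This proves (iii).
\end{proof}

\subsection{Proof of Theorem \ref{main}}

We drop the argument $w$. Let $H=H_n^a\cap\mathcal E_n$ or $H=H_n^b\cap\mathcal E_n$, and let $F=(V-\widehat V)/\hat s$ on $H$. None of the constants below depends on $w$.

\subsubsection{Reduction by Stein's method}
The quantity $\E[d_n\one_H]$ is the total variation distance between the laws of $(\mathbf X,F)$ and $(\mathbf X,\mathcal N)$ restricted to $H$. Thus
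\begin{equation}\label{dual}
\E[d_n\one_H]=\sup_f\big|\E\big[\one_H\big(f(\mathbf X,F)-f(\mathbf X,\mathcal N)\big)\big]\big|,
\end{equation}
with the supremum over continuous $f$ with values in $[0,1]$. For such an $f$, Stein's equation
\[
\partial_u\phi(\mathbf x,u)-u\phi(\mathbf x,u)=f(\mathbf x,u)-\E f(\mathbf x,\mathcal N)
\]
has a measurable solution that is $C^1$ in $u$, with $|\phi|\le\sqrt{\pi/2}$ and $|\partial_u\phi|\le2$ \cite[Theorem 3.3.1]{NP}. Put
\[
\Xi=\frac1{\hat s}\sum_i\bar w_i\nabla g(\hat c_i)\cdot\xi_i,\qquad
\Theta=\frac1{\hat s^2}\sum_{i,j}\bar w_i\bar w_j\nabla g(c_j)\cdot\Theta_{ij}\nabla g(\hat c_i).
\]
The factors $\one_H\hat s^{-1}\bar w_i\nabla g(\hat c_i)$ are bounded functions of $\mathbf X$. Expanding them in a basis of $\Sy$ and applying Proposition \ref{key}(i), we find that
\[
\E[\one_H\,\Xi\,\phi(\mathbf X,F)]=\E[\one_H\,\Theta\,\partial_u\phi(\mathbf X,F)].
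\]
Consequently,
\begin{equation}\label{stein}
\E[d_n\one_H]\le2\,\E[\one_H|\Theta-1|]+2\,\E[\one_H|F-\Xi|].
\end{equation}

\subsubsection{The variance term}
Grouping the indices into short blocks and using the Cauchy--Schwarz inequality, we get
\begin{equation}\label{near}
\sum_{|i-j|\le r_n}|\bar w_i\bar w_j|\le C(\log n)^2/N .
\end{equation}
By Proposition \ref{key}(iii) and \eqref{unif}, on $\mathcal E_n$ the summands of $\hat s^2\Theta$ and $\hat s^2$ differ by $|\bar w_i\bar w_j|\,O_\prec(n^{-5/8})$ if $|i-j|\le r_n$, and by a negligible amount otherwise. On $H$ we have $\hat s^{-2}\le\epsilon^{-1}n^{1/2}N$. Hence $\one_H|\Theta-1|\prec n^{-1/8}$.

\subsubsection{Arbitrary rules}
By Taylor's formula, \eqref{unif} and Proposition \ref{key}(ii), on $\mathcal E_n$ we have
\begin{equation}\label{lin}
g(c_i)-g(\hat c_i)-\nabla g(\hat c_i)\cdot\xi_i=-\nabla g(c_i)\cdot J_i(\hat\psi_i-\psi_{i^+})+O_\prec(n^{-1/2}).
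\end{equation}
The maximum over $i$ of the right side is $\prec n^{-3/8}$. On $H_n^a$ we have $\hat s^{-1}\le Cn^{3/8-\epsilon/2}$. So $\one_H|F-\Xi|\prec n^{-\epsilon/2}$, and a) follows from \eqref{stein}.

\subsubsection{Rules with a short look-ahead}
Now $w_i$ is $\F_{i^+}$-measurable. Let $m_q$ be the sum of the $|w_i|$ over the $q$th long block, and let $S=(\sum_qm_q^2)^{1/2}=|w|/\sqrt{N'}$. There are at most $Cn^{1/4}$ long blocks, so $N'\le Cn^{1/4}$. On $H_n^b$,
\[
\hat s^{-1}\le Cn^{3/8-\epsilon/2}\,|w|/S\le Cn^{1/2-\epsilon/2}.
\]
The remainder in \eqref{lin} therefore contributes $O_\prec(n^{-\epsilon/2})$ to $F-\Xi$. It remains to show that, for every $\eta>0$,
\begin{equation}\label{goal}
\E\big[\one_H|\mathcal R(w)|/S\big]\le Cn^{-3/8+\eta},\qquad\text{where }\ \mathcal R(w)=\sum_iw_i\nabla g(c_i)\cdot J_i(\hat\psi_i-\psi_{i^+}).
\end{equation}

Suppose first that $S\le\lambda$ surely, for a constant $\lambda$. Let $\bar J=\max_i|J_i|\prec n^{-1/4}$, and split
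\[
\hat\psi_i-\psi_{i^+}=(\hat\psi_i-\psi_{s(i)})+(\psi_{s(i)}-\psi_{i^+}).
\]
The first difference takes a common value on the $q$th long block, and this value is $\F_{(q+3)h_n}$-measurable. Its total coefficient in $\mathcal R(w)$ is $\F_{(q+2)h_n}$-measurable and bounded by $C\bar Jm_q$. By Lemma \ref{pilotlemma}, the resulting sum over $q$ consists of a martingale with $L^2$ norm at most $Cn^{-1/8}\lambda\|\bar J\|_{L^2}$ and a compensator bounded by $Cn^{-1/4}\bar J|w|\le Cn^{-1/8}\bar J\lambda$.

The second difference contributes $\int_0^1G_t\cdot d\psi_t$, where
\[
G_t=\sum_iw_i\,J_i^*\nabla g(c_i)\,\one\{t_{i^+}<t\le t_{s(i)}\}
\]
is predictable. At most three consecutive long blocks contribute at any time, and each does so during a period of length at most $2h_n/n$. So $\int_0^1|G_t|^2dt\le Cn^{-1/4}\bar J^2\lambda^2$. Altogether,
\begin{equation}\label{Rbound}
\|\mathcal R(w)\|_{L^2}\le Cn^{-3/8+\eta}\lambda .
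\end{equation}

For a general $w$, let $S_i$ be the value of $S$ computed from the weights with index at most $i$, and put $w_i^\lambda=w_i\one\{S_i\le\lambda\}$. Since $S_i$ is nondecreasing and $\F_{i^+}$-measurable, \eqref{Rbound} applies to $w^\lambda$, and $w^\lambda=w$ on $\{S\le\lambda\}$. On $H_n^b$ we have $n^{-1/\epsilon-1}\le S\le n^{1/\epsilon}$. Hence $\one_H|\mathcal R(w)|/S\le2\sum_\lambda|\mathcal R(w^\lambda)|/\lambda$, where the sum is over $O(\log n)$ powers of two. This proves \eqref{goal}, and hence b).

\subsubsection{The size of the standard error}
For c), we may shrink $\mathcal A$ by an arbitrarily small probability so that $|\nabla g(c_t)|\ge1/C$ on it for all $t$. By \eqref{near} and \eqref{unif}, replacing $\nabla g(\hat c_j)$ by $\nabla g(\hat c_i)$ changes $N\hat s^2$ by $O_\prec(n^{-3/4})$ on $\mathcal E_n$, simultaneously for all $w$. On $\mathcal E_n$, by \eqref{params},
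\[
C^{-1}e^{-C|i-j|/\sqrt n}|M|^2\le\sqrt n\,M\cdot\hat\kappa_{ij}M\le Ce^{-|i-j|/(C\sqrt n)}|M|^2 .
\]
For nonnegative weights, the lower bound in c) follows by keeping the pairs that lie in the same short block. The upper bound follows from the Cauchy--Schwarz inequality over pairs of short blocks. \qed

\subsection{Proof of Corollary \ref{eff}}
Admissibility and Theorem \ref{main} give $d_n(w^n)\to0$ in probability, which implies \eqref{clt}. Next, $(\widetilde V_n-V)/\hat s=u_n-F$, where $u_n=(\widetilde V_n-\widehat V)/\hat s$ is $\G_n$-measurable. Hence the conditional probability of the event in \eqref{bound} is at most
\[
\sup_{u}\PP(|u-\mathcal N|\le x)+d_n(w^n)=\PP(|\mathcal N|\le x)+d_n(w^n).
\]
Taking expectations finishes the proof. \qed

\subsection{Proof of Theorem \ref{path}}
Let $u_i=n^{1/4}(c_i-\hat c_i)$ and $u_i^\star=n^{1/4}(c_i^\star-\hat c_i)$. Given $\G_n$, the vector $u^\star$ is centered Gaussian. For $j\ge i$, its covariance is
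\[
\kappa^\star_{ij}=\frac{n^{-1/2}(\hat\Omega_i\hat\Omega_j)^{1/2}\,e^{-(j-i)\hat\Lambda_j/\sqrt n}}{1-e^{-(\hat\Lambda_i+\hat\Lambda_j)/\sqrt n}} .
\]
On $\mathcal E_n$ the variances are bounded below. Since $\Omega/(2\Lambda)=\Lambda\check c/2$, the bound \eqref{pilotrate} and Proposition \ref{key} give
\begin{equation}\label{two}
\one_{\mathcal E_n}\max_{i,j}|\sqrt n\,\Theta_{ij}-\kappa^\star_{ij}|\prec n^{-1/8},\qquad
\one_{\mathcal E_n}\max_i|u_i-n^{1/4}\xi_i|\prec n^{-1/8}.
\end{equation}
The supremum in the theorem can be taken over the countable family of bounded boxes with rational corners. It is therefore enough to show that
\begin{equation}\label{boxdual}
\E\big[\one_G\big(\one\{u\in R\}-\one\{u^\star\in R\}\big)\big]\to0,
\end{equation}
uniformly over $\G_n$-measurable bounded boxes $R$ and events $G\in\G_n$ with $G\subset\mathcal E_n$.

Write $R=\{u:\max_k\ell_k(u)\le0\}$, with at most $2n$ functions $\ell_k(u)=\pm u_i-y_k$. Let $x=n^{-1/24}$ and $\varrho=x^{-1}\log(2n)$. The function $\mathsf m(u)=\varrho^{-1}\log\sum_ke^{\varrho\ell_k(u)}$ lies between $\max_k\ell_k$ and $\max_k\ell_k+x$. Let $f$ be smooth and nonincreasing, equal to one on $(-\infty,1]$ and to zero on $[2,\infty)$, and put $\Phi=f(\mathsf m/x)$. Then
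\[
\one_R\le\Phi\le\one\{\max_k\ell_k\le2x\},\qquad\sum_i|\partial_i\Phi|\le\frac Cx,\qquad\sum_{i,j}|\partial_{ij}\Phi|\le\frac{C\log n}{x^2}.
\]
Let $u^t=\sqrt t\,u+\sqrt{1-t}\,u^\star$. We apply Proposition \ref{key}(i) with $(\mathcal N_l)$ held fixed, and Gaussian integration by parts with $Z$ held fixed. This gives
\begin{align*}
\frac d{dt}\E[\one_G\Phi(u^t)]&=\frac1{2\sqrt t}\sum_i\E\big[\one_G\,\partial_i\Phi(u^t)(u_i-n^{1/4}\xi_i)\big]\\
&\quad+\frac12\sum_{i,j}\E\big[\one_G\,\partial_{ij}\Phi(u^t)(\sqrt n\,\Theta_{ij}-\kappa^\star_{ij})\big].
\end{align*}
By \eqref{two}, $|\E[\one_G(\Phi(u)-\Phi(u^\star))]|\le Cn^{-1/24+\eta}$ for every $\eta>0$.

We now use Nazarov's inequality \cite[Lemma A.1]{CCK}. It states that a centered Gaussian vector $(\mathcal Y_k)_{k\le p}$, $p\ge2$, with variances bounded below satisfies $\PP(|\max_k(\mathcal Y_k-y_k)|\le x)\le Cx\sqrt{\log p}$ for all $(y_k)$ and $x>0$. So the left side of \eqref{boxdual} is at most $Cn^{-1/24+\eta}$. The same argument with $\ell_k+2x$ in place of $\ell_k$ gives the matching lower bound.

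The last assertion follows because $\{\max_ic_i\le y\}$ is a box and the conditional law of $\max_ic_i^\star$ has no atoms. \qed

\subsection{Proof of Theorem \ref{unique}}
A unit weight has $N=1$. By Theorem \ref{main} a) and c) with $g(x)=x$, the sequence $n^{1/4}(\hat c_{\tau_n}-c_{\tau_n})$ is tight for all $\G_n$-measurable $\tau_n$. Part a) follows from the triangle inequality, taking for $\tau_n$ the first maximizer of $|c_i^\dagger-\hat c_i|$ in the ``only if'' direction. With this same $\tau_n$, part b) follows once we show that
\begin{equation}\label{div}
n^{1/4}\max_{i\in I_n}|c_i^\dagger-\hat c_i|\to\infty\quad\text{in probability on }\mathcal A\cap\mathcal B.
\end{equation}

Fix $t\in(0,1)$ and let $i=\lfloor nt\rfloor$. Let $K^\dagger_l$ be the normalized weights of $c_i^\dagger$, and let $L_l^\dagger$ be their signed tails. Then \eqref{decomp} holds for $c_i^\dagger$, with $\beta=0$ and with the sum taken over all $j$. By the decay of $K$, the terms with $j\notin(i^-,i^+]$ contribute $o(n^{-1/4})$ in $L^2$. Evaluate $K_l$, $L_l$ and $\beta$ at $\psi_{i^-}$. On $\mathcal A$, Step 3 of the proof of Proposition \ref{key} shows that $n^{1/4}(c_i^\dagger-\hat c_i)$ equals, up to $o_\PP(1)$,
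\[
n^{1/4}\sum_{j=i^-+1}^{i^+}\big[(K^\dagger-K)_{j-1-i}\,\alpha_j+(L^\dagger-L)_{j-i}(\Delta_jc-\beta\Delta_jX)+L^\dagger_{j-i}\,\beta\Delta_jX\big].
\]
In $\alpha_j$, $\Delta_jc$ and $\Delta_jX$, drop the drifts and freeze all coefficients at time $t_{i^-}$. By \eqref{window}, this changes the sum by $o_\PP(1)$. Call the result $S^n_t$, and set $S_t^n=0$ if $\psi_{i^-}\notin\mathcal P_2$.

The variable $S^n_t$ is $\F_{i^+}$-measurable. Given $\F_{i^-}$, its summands are independent and centered, and their third absolute moments have sum $o(1)$. The three terms in each summand are uncorrelated, by Gaussian symmetry and the definition of $\beta$. So, on $\mathcal A$, the conditional law of $S_t^n$ converges weakly to $N(0,v_t)$, where
\[
v_t=2c_t^2\|K^\theta-K^t\|_2^2+\Omega_t\|L^\theta-L^t\|_2^2+\beta_t^2c_t\|L^\theta\|_2^2 .
\]
Here $K^\theta=\theta^{-1}K(\cdot/\theta)$ and $K^t=\frac12\Lambda_te^{-\Lambda_t|\cdot|}$, and $L^\theta,L^t$ are their signed tail functions. The function $L^\theta$ has a unit jump at zero, so its norm is positive. On $\mathcal A\cap\mathcal B$, the continuous function $v$ is therefore positive on some interval.

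Fix $x>0$, and apply this at the times $k/(q+1)$, $1\le k\le q$. For large $n$ their windows are disjoint. Let $p^n_k$ be the conditional probability of $\{|S^n_{k/(q+1)}|\le x\}$ at the start of the $k$th window. Successive conditioning gives $\E\prod_k\big(\one\{|S^n_{k/(q+1)}|\le x\}/p_k^n\big)\le1$, with $0/0=0$. Hence, for every $\eta>0$,
\[
\PP\Big(\max_k|S^n_{k/(q+1)}|\le x,\ \prod_kp_k^n\le\eta\Big)\le\eta .
\]
On $\mathcal A\cap\mathcal B$, the product $\prod_kp_k^n$ tends to zero when first $n\to\infty$ and then $q\to\infty$. This proves \eqref{div}. \qed

\subsection{Proof of Corollary \ref{examples}}
All the weights are nonnegative. By Theorem \ref{main} c), $\hat s$ has exact order $n^{-1/4}N^{-1/2}$, so we only need to evaluate $|w|$, $N$ and $N'$. In a), $|w|=N=1$.

For b), note that for a partition into intervals $B$ of length $r$,
\[
\sum_B\mu(B)^2\le(\mu\otimes\mu)\{|s-t|\le r\}\le3\sum_B\mu(B)^2 .
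\]
Hence $N=n^{\nu/2+o(1)}$ and $N'=n^{\nu/4+o(1)}$, while $|w|=1$ for large $n$. The rule is deterministic and $\nu<1$, so it is admissible. Also $V(w)-\int g(c_s)\mu(ds)=O_\PP(n^{-1/2})=o_\PP(\hat s)$, which affects neither \eqref{clt} nor \eqref{bound}.

In c), $w_i$ depends only on the observations up to $t_i$. Define it for all $1\le i\le n$, and write $X$ for $X^1$. For the second rule, almost surely for $j\ge2$,
\begin{equation}\label{tanaka}
w_j=|X_j-x_0|-|X_{j-1}-x_0|-\operatorname{sgn}(X_{j-1}-x_0)\Delta_jX .
\end{equation}
We claim that, for both rules, all $i\ge1$ and large $n$,
\begin{equation}\label{twosided}
\E\Big[\sum_{j=i+1}^{i+l}w_j\,\Big|\,\F_i\Big]\le C\sqrt{l/n},\qquad
\E\Big[\sum_{j=i}^{i+k_n}w_j\,\Big|\,\F_i\Big]\ge C^{-1}n^{-1/4}\ \text{ on }\{w_i>0\}.
\end{equation}
For the running maximum, the first sum is at most $\max_{j\le l}|X_{i+j}-X_i|$, and at a record the second is at least $(X_{i+k_n}-X_i)^+$. For the local time, \eqref{tanaka} shows that the first conditional mean is $\E[|X_{i+l}-x_0|\mid\F_i]-|X_i-x_0|+O(l/n)$. At a crossing, $w_i=2|X_i-x_0|$, so the second is at least $\E[|X_{i+k_n}-X_i|\mid\F_i]-Ck_n/n$. Boundedness of the coefficients and ellipticity now give \eqref{twosided}.

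The total mass $\sum_{i\le n}w_i$ has bounded expectation, and the part outside $I_n$ tends to zero in probability. Thus $|w|$ converges in probability to $\max_{t\le1}X_t-x_0$ or, by Tanaka's formula, to the local time of $X$ at $x_0$. Both limits are almost surely positive.

The first bound in \eqref{twosided} gives $\E\sum_B\sum_{i,j\in B,\,i<j}w_iw_j\le C\sqrt{l/n}$ for blocks of length $l$. Also $\max_iw_i\le2\max_i|\Delta_iX|\prec n^{-1/2}$, which controls the diagonal terms. Hence $1/N=O_\PP(n^{-1/4})$ and $1/N'=O_\PP(n^{-1/8})$.

Finally, apply the second bound at the first index of $B\cap I_n$ with a positive weight, where $B$ is a short block. The probability that such an index exists is then at most $Cn^{1/4}$ times the expected mass of $B$ and the next block. So the number of charged short blocks is $O_\PP(n^{1/4})$. By the Cauchy--Schwarz inequality, $N$ is at most this number. Therefore $N$ has exact order $n^{1/4}$ and $N/N'=O_\PP(n^{1/8})$, which proves c). \qed

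\section{Other Technical Proofs}\label{tech}

\begin{proof}[Proof of Lemma \ref{pilotlemma}]
Write $k=k_n$. We have
\[
D_s=\frac1k\sum_{j=1}^k(\alpha_{s+k+j}-\alpha_{s+j})+\sum_{l=1}^{2k-1}f_l\,\Delta_{s+l}c,\qquad f_l=\frac{\min(l,2k-l)}k,
\]
where $\sum_lf_l=k$ and $\sum_lf_l^2=2k/3+O(1/k)$. In $D_s$ and $X_{s+2k}-X_s$, drop the drifts and freeze the coefficients at time $t_s$. As in \eqref{window}, this changes each of them by $O(n^{-1/2})$ in every $L^p$ norm conditional on $\F_s$. The variables themselves are $O(n^{-1/4})$ in these norms, and so is $\bar c_s-c_s$.

After freezing, the first sum in $D_s$ is an even function of the Brownian increments, with covariance $2\check c(c_s)/k$. The second sum and the price increment are linear in those increments, and hence uncorrelated with the first sum. Therefore
\begin{align*}
\E[D_s\otimes(X_{s+2k}-X_s)\mid\F_s]&=\frac kn\gamma_s+O(n^{-3/4}),\\
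\E[D_s\otimes D_s\mid\F_s]&=\frac2k\check c(c_s)+\frac{2k}{3n}\tilde c_s+O(n^{-3/4}).
\end{align*}
So $\chi_s$ is $\F_{s+2k}$-measurable, has bounded conditional moments of every order, and satisfies $\E[\chi_s\mid\F_s]=\psi_s+O(n^{-1/4})$.

Up to $O(n^{-1/4})$, the error $\hat\psi_i-\psi_{s(i)}$ is thus a sum of two averages. The first averages $\lfloor n^{1/4}\rfloor$ martingale differences $\chi_s-\E[\chi_s\mid\F_s]$. It is conditionally centered, with conditional $L^p$ norm $O(n^{-1/8})$. The second averages increments $\psi_s-\psi_{s(i)}$ over periods of length at most $2n^{-1/4}$. These have conditional mean $O(n^{-1/4})$ and conditional $L^p$ norm $O(n^{-1/8})$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{scorelemma}]
Let $\sigma=a^{1/2}$. For $\varrho\in[0,1]$, let $\zeta^\varrho$ be the value at time one of the solution of
\[
d\zeta_t=\varrho\,b(z+\varrho\zeta_t)\,dt+\sigma(z+\varrho\zeta_t)\,dW_t,\qquad\zeta_0=0 .
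\]
For $\varrho=n^{-1/2}$ its density is $e^{-U_n(z,\cdot)}$, while $\zeta^0=\sigma(z)W_1$ has density proportional to $e^{-U(z,\cdot)}$.

These equations are uniformly elliptic, and their coefficients have uniformly bounded derivatives of each order. We use the following standard facts about such equations \cite[Sections 2.2 and 2.3]{Nualart}. The solution and its derivative in $z$ are bounded in every Malliavin--Sobolev space $\mathbb D^{k,p}$, and so is the inverse of the Malliavin matrix $\mathcal M_\varrho$ of $\zeta^\varrho$. The bounds are uniform in $(z,\varrho)$. Since
\[
\zeta^\varrho-\zeta^0=\varrho\int_0^1b(z+\varrho\zeta_t)\,dt+\int_0^1\big(\sigma(z+\varrho\zeta_t)-\sigma(z)\big)\,dW_t ,
\]
this difference and its derivative in $z$ are $O(\varrho)$ in every $\mathbb D^{k,p}$. The same then holds for $\mathcal M_\varrho^{-1}-\mathcal M_0^{-1}=\mathcal M_\varrho^{-1}(\mathcal M_0-\mathcal M_\varrho)\mathcal M_0^{-1}$.

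Let $D$ be the Malliavin derivative and $\boldsymbol\delta$ the Skorokhod integral. For $G\in\mathbb D^\infty$ and smooth $\phi$ with derivatives of polynomial growth, the integration by parts formula \cite[Proposition 2.1.4]{Nualart} reads
\[
\E[\partial_k\phi(\zeta^\varrho)G]=\E[\phi(\zeta^\varrho)\mathsf H^\varrho_k(G)],\qquad
\mathsf H_k^\varrho(G)=\boldsymbol\delta\Big(G\sum_l(\mathcal M_\varrho^{-1})_{kl}D\zeta^{\varrho,l}\Big).
\]
Take $\varrho=n^{-1/2}$ and $\phi$ with compact support. Applying the formula to $\E\,\partial_k\phi(\zeta^\varrho)$ and to $\partial_z\E\,\phi(\zeta^\varrho)$ gives
\begin{equation}\label{weights}
\partial_{\zeta^k}U_n(z,\zeta^\varrho)=\E[\mathsf H_k^\varrho(1)\mid\zeta^\varrho],\qquad
\partial_zU_n(z,\zeta^\varrho)=-\E\Big[\sum_k\mathsf H^\varrho_k(\partial_z\zeta^{\varrho,k})\,\Big|\,\zeta^\varrho\Big].
\end{equation}
The same identities hold for $\varrho=0$, with $U$ in place of $U_n$. In that case the weights are polynomials in $W_1=\sigma(z)^{-1}\zeta^0$, so the conditioning can be omitted.

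By the continuity of $\boldsymbol\delta$ from $\mathbb D^{1,p}$ to $L^p$, the weights at $\varrho$ and at $0$ differ by $O(\varrho)$ in $L^p$. Since $\nabla U(z,\cdot)$ is a polynomial with bounded coefficients, $\nabla U(z,\zeta^0)-\nabla U(z,\zeta^\varrho)$ is also $O(\varrho)$ in $L^p$. The first assertion now follows from \eqref{weights} and the conditional Jensen inequality. The second holds because Skorokhod integrals are centered. The third follows by taking $G=1$ and $\phi$ linear in the integration by parts formula.
\end{proof}

\end{document}
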